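\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Softmax}{\mathrm{Softmax}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\attn}{\mathrm{Attn}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\state}[1]{\langle #1\rangle}

\title{\bfseries Transformer Approximations from ReLUs\\ via One Softmax Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

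\begin{document}
\maketitle

\noindent
We give a short proof of the translation theorem of Hu, Lu, Lee and Liu, which turns a ReLU network into an attention-only softmax Transformer with quantitative resource bounds.
The proof rests on one identity for the difference of two attention heads.
With it, attention computes a smoothed copy of the ReLU network exactly, and the only remaining error is that of a scalar activation.
All the original bounds are met.
In addition, the approximation holds on the whole input space with key-query norm $1$.

\tableofcontents

\section{Introduction}
\label{sec:intro}

We give a short, self-contained proof of the translation theorem of Hu, Lu, Lee and Liu \cite[Theorem 4.1]{hlll}.
The theorem approximates a ReLU network of depth $K_f$ and width $W_f$ by $3K_f$ softmax attention layers with $O(W_f)$ heads, and it bounds the weight norms and the inverse temperature.
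The model has no feed-forward layers, residual connections or masks, so the theorem carries ReLU approximation rates over to attention alone.

The difficulty is that softmax gives positive weight to every token.
A head meant to move one value to one position also reads from, and writes to, all the others.
The proof in \cite{hlll} makes these leaks small by driving softmax towards hardmax.
The size of a leak depends on the size of the data, so that proof must bound every intermediate value and balance several tolerances.
It takes seven lemmas, two of them quoted from \cite{hu25}.

We cancel the leaks instead.
Take two heads with the same query and opposite values.
Let the key of the first mark a data token and the key of the second mark the padding token.
The two softmax denominators are then equal, and all unwanted contributions cancel at every temperature.
This pair of heads is the only component we need.

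\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A One-Lemma Proof (Lemma~\ref{lem:pair}, Corollary~\ref{cor:original}).}
One identity moves data between tokens, applies weights and biases, regenerates the positional encoding and produces the activation.
The proof has no hardmax estimate and no bound on intermediate values, and it quotes no earlier result.
\item \textbf{Sharper Bounds (Theorem~\ref{thm:main}, Proposition~\ref{prop:sparse}).}
The same argument covers unbounded inputs, needs only $K_f+1$ layers, has key-query norm $1$ and preserves sparsity.
\end{itemize}

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions.
The results are stated in Sections~\ref{sec:main} and~\ref{sec:implications}, followed by an outline of the argument in Section~\ref{sec:sketch} and closing comments in Section~\ref{sec:conclusion}.
The complete proof of the theorem is Appendix~\ref{app:proof}.

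\section{Related Work}
\label{sec:related}

\paragraph{ReLU Networks in Attention-Only Models.}
The theorem and the model come from \cite{hlll}, which builds on \cite{hu25} and contains the only earlier proof we know of.
We keep three of its ingredients: the zero padding token with one-hot positions, a sigmoid-weighted surrogate for ReLU, and the standard Lipschitz recursion across layers.

Earlier, Huben and Morris \cite{hm} realized a SiLU neuron exactly by a head of dimension one, masked so that each token sees only itself and a bias token.
They also noted that a rescaled SiLU approximates ReLU uniformly on $\R$.
Our treatment of neurons follows these two ideas.
Their construction concerns token-wise networks and uses residual connections.
They remove the mask only approximately, on compact sets, by adding large scores.

\paragraph{ReLU Networks in Models with Feed-Forward Layers.}
Gu, Yang and Zhou \cite{gyz} realize maxout and ReLU networks with hardmax attention and then pass to softmax.
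Exact realizations with softmax attention are due to de Feo \cite{defeo} and to Hong, Ko and Song \cite{hks}.
All three works use feed-forward sublayers and residual connections, so they do not give the theorem considered here.

\paragraph{Cancellation Between Heads.}
Subtracting two softmax maps to remove unwanted attention is the idea behind the Differential Transformer of Ye et al.\ \cite{ye}.
In approximation theory, \cite{defeo} recovers tokens exactly by inverting the mixing performed by several heads, and \cite{hks} removes an offset with a uniform head.
What we add is a specific pair of heads whose difference has a closed form for \emph{every} query, including queries that depend on the data.
The same formula therefore handles both routing and activation.

\section{Preliminaries}
\label{sec:prelim}

We work with the two model classes of \cite{hlll}.

\paragraph{Notations.}
The input is $X=(x_1,\dots,x_n)\in\R^{d\times n}$, and $\vect(X)\in\R^{dn}$ stacks its columns.
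We put $N:=n+1$, and write $e_1,\dots,e_N$ for the standard basis of $\R^N$ and $\mathbf 1$ for its all-ones vector.
Row $r$ of a matrix $Z$ is $Z_{r,:}$.
The norms $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the Frobenius norm and the largest absolute entry.
Scalar functions act entry-wise, $[m]:=\{1,\dots,m\}$, and $a\vee b:=\max\{a,b\}$.

\paragraph{ReLU Network.}
The networks to be translated are the following.

\begin{definition}[ReLU Network Class]
\label{def:relu}
The class $\calF(K_f,W_f,S,B)$ consists of the maps $f(x)=z^{(K_f)}$ with
\[
z^{(1)}=A_1x+b_1,\qquad z^{(k)}=A_k\relu(z^{(k-1)})+b_k\quad(2\le k\le K_f).
\]
All dimensions, including those of the input and output, are at most $W_f$.
The entries of the $A_k$ and $b_k$ lie in $[-B,B]$, and at most $S$ of them are nonzero.
\end{definition}

As in \cite{hlll}, an output in $\R^{d'n}$ is read as a $d'\times n$ matrix.
Thus $z\in\R^{d'n}$ is identified with $(E_1z,\dots,E_nz)$, where $E_j$ selects the $j$-th block of $d'$ coordinates.

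\paragraph{Softmax Attention Network.}
For $\lambda>0$, let $\Softmax_\lambda(u)_i:=\ee^{\lambda u_i}/\sum_j\ee^{\lambda u_j}$, applied to matrices column by column.

\begin{definition}[Attention Layer]
A head is a map
\[
Z\mapsto W_VZ\,\Softmax_\lambda\big((W_KZ)^\top W_QZ\big).
\]
Its dimension is the common number of rows of $W_K$ and $W_Q$, and $W_{KQ}:=W_K^\top W_Q$.
An $H$-head attention layer is a sum of $H$ heads, some of which may be zero.
\end{definition}

The preprocessing map $P$ appends a zero token and one-hot positions:
\[
P(y_1,\dots,y_n):=\begin{bmatrix}y_1&\cdots&y_n&0\\ e_1&\cdots&e_n&e_N\end{bmatrix}\in\R^{(m+N)\times N},
\qquad y_1,\dots,y_n\in\R^m.
\]
The truncation map $T$ deletes the last column.

\begin{definition}[Transformer Network Class]
The class $\calT(H,W,K,C_{KQ},C_V)$ consists of the maps $T\circ\attn_K\circ\cdots\circ\attn_1\circ P$, where the $\attn_k$ are $H$-head layers with a common $\lambda$.
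All token and head dimensions are at most $W$.
Every head satisfies $\|W_{KQ}\|_F\le C_{KQ}$ and $\|W_V\|_F\le C_V$.
\end{definition}

\section{Main Result: Translation Theorem}
\label{sec:main}

We first state the identity, then the theorem it yields, and finally the original statement as a special case.
The identity involves the scalar function
\[
\gamma(t):=\frac{\ee^{\lambda t}-1}{\ee^{\lambda t}+n},\qquad\text{which satisfies }\gamma(0)=0.
\]

\begin{lemma}[Two-Head Identity]
\label{lem:pair}
Fix $\lambda>0$, $A\in\R^{m'\times m}$, $b\in\R^{m'}$, a token index $i\in[n]$ and a row index $r\in[m+N]$.
There are two heads of dimension one, with $\|W_{KQ}\|_F=1$ and $\|W_V\|_F=\|[A\ \ b]\|_F$, whose outputs on every $Z=P(y_1,\dots,y_n)\in\R^{(m+N)\times N}$ add up to
\[
(Ay_i+b)\,\gamma(Z_{r,:}).
\]
\end{lemma}

\begin{proof}
The computation is in Appendix~\ref{app:lemma}.
\end{proof}

The pair reads an affine function of token $i$ and of no other token.
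Since $\gamma(0)=0$, it writes only to the columns where row $r$ is nonzero.

\begin{theorem}[Translation on the Whole Input Space]
\label{thm:main}
Let $f\in\calF(K_f,W_f,S,B)$ map $\R^{dn}$ to $\R^{d'n}$, let $\epsilon\in(0,1)$, and let $K\ge K_f+1$.
There is $g\in\calT(H,W,K,C_{KQ},C_V)$ such that
\[
\|g(X)-f(\vect(X))\|_{\max}\le\epsilon\qquad\text{for all }X\in\R^{d\times n},
\]
with
\begin{gather*}
H=4W_f+2(n+2)\lceil 1/B\rceil,\qquad W=W_f+n+1,\qquad C_V=2B\sqrt{W_f},\\
C_{KQ}=1,\qquad \lambda=\frac{(n+1)K_f\,(1\vee W_fB)^{K_f-1}}{\epsilon}.
\end{gather*}
\end{theorem}

\begin{proof}
Section~\ref{sec:sketch} outlines the argument, and Appendix~\ref{app:theorem} gives it in full.
\end{proof}

\begin{corollary}[Theorem 4.1 of \cite{hlll}]
\label{cor:original}
Let $f$ and $\epsilon$ be as above, with $W_fB\ge1$.
Let $C_X>0$ and $L:=1\vee\ln(K_fW_fBC_X/\epsilon)$.
Some $g=T\circ\attn_{3K_f}\circ\cdots\circ\attn_1\circ P$ satisfies $\|g(X)-f(\vect(X))\|_{\max}\le\epsilon$ on $[-C_X,C_X]^{d\times n}$, with
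\begin{gather*}
H=O(W_f),\qquad W=O(W_f),\qquad C_V=O(B\sqrt{W_f}),\\
C_{KQ}=O(\sqrt{K_fL}),\qquad \lambda=O\big(K_f^2W_f^{K_f+1}B^{K_f}L/\epsilon\big).
\end{gather*}
The implied constants are polynomial in $d$ and $n$.
\end{corollary}

\begin{proof}
Take $K=3K_f$ in Theorem~\ref{thm:main}.
Then use $\lceil1/B\rceil\le W_f$, $W_fB\ge 1$ and $L\ge1$.
\end{proof}

\begin{remark}[Conventions]
The definition of $L$ is the usual reading of a logarithm inside $O(\cdot)$.
The normalization $W_fB\ge1$ is implicit in \cite{hlll}: the per-layer tolerance $\epsilon/(K_f(W_fB)^{K_f})$ chosen there closes the error recursion exactly when it holds.
Without a lower bound on $B$, the bounds of Corollary~\ref{cor:original} are unattainable.
Indeed, take $d=n=K_f=W_f=C_X=1$, $f(x)=Bx$ and $\epsilon=B/3$.
A layer multiplies the largest Euclidean column norm by at most $HC_V=O(B)$.
Hence $|g(1)|=O(B^3)$, which is below $2B/3$ for small $B$.
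Theorem~\ref{thm:main} itself holds for all $B>0$.
\end{remark}

\begin{remark}[Other Output Shapes]
If the output of $f$ is a scalar, or any vector that every token should receive in full, take $E_j=I$.
The proof and the bounds are unchanged.
\end{remark}

Table~\ref{tab:comparison} compares the two statements and their proofs.

\begin{table}[ht]
\centering\small
\caption{\textbf{The Two Translations}, for $W_fB\ge1$. Both have $H,W=O(W_f)$ and $C_V=O(B\sqrt{W_f})$.}
\label{tab:comparison}
\medskip
\begin{tabular}{lll}
\toprule
 & Hu, Lu, Lee and Liu \cite{hlll} & Theorem~\ref{thm:main}\\
\midrule
Domain & $[-C_X,C_X]^{d\times n}$ & $\R^{d\times n}$\\
Depth & $3K_f$ & any $K\ge K_f+1$\\
$C_{KQ}$ & $O(\sqrt{K_fL})$ & $1$\\
$\lambda$ & $O(K_f^2W_f(W_fB)^{K_f}L/\epsilon)$ & $O(K_f(W_fB)^{K_f-1}/\epsilon)$\\
Routing and linear maps & approximate & exact\\
Positional encoding after a layer & approximate & exact\\
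Lemmas & seven & one\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications of Translation Theorem}
\label{sec:implications}

\subsection{Universal and Target-Specific Approximation}

The applications in \cite[Section 5]{hlll} cover Sobolev functions, monomials, reciprocals, minima and maxima, square roots and diffusion schedules.
Each inserts a known ReLU network into the translation theorem, so Theorem~\ref{thm:main} can be substituted throughout.
Every one of them then holds with $C_{KQ}=1$, and the input radius matters only through the parameters of the ReLU network.

\subsection{Sparse Networks}

Statistical analyses often measure a network by its number of nonzero weights.
The sparsity $S$ does not enter the bounds of \cite{hlll}, but it can be read off our construction.

\begin{proposition}[Sparsity Is Preserved]
\label{prop:sparse}
Let $B\ge1$ and $K=K_f+1$.
The Transformer in Theorem~\ref{thm:main} can be chosen so that its matrices $W_K,W_Q,W_V$ have at most $12S+6(n+1)K_f+6d'n$ nonzero entries in total.
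\end{proposition}

\begin{proof}
The entries are counted in Appendix~\ref{app:sparse}.
\end{proof}

\section{Proof Sketch of \texorpdfstring{Theorem~\ref{thm:main}}{the Main Theorem}}
\label{sec:sketch}

\paragraph{Step 1: Copies and Gates.}
If row $r$ in Lemma~\ref{lem:pair} is positional, the pair copies an affine function of one token to one position.
If it is a data row, the pair multiplies that function by $\gamma$ of the data.

\paragraph{Step 2: Exact Simulation of a Smooth Network.}
One copy and one gate produce the activation $\rho(s)=s/(1+n\ee^{-\lambda s})$.
We collect the input in the first token, run the network there with $\rho$ in place of ReLU, and distribute the result.
Constant copies rewrite the positional encoding along the way.

\paragraph{Step 3: Resources and Error.}
A neuron costs four heads, each carrying one column of a weight matrix.
The error bound follows from $|\rho-\relu|\le n/\lambda$, which holds on all of $\R$.

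\section{Concluding Remarks}
\label{sec:conclusion}

Attention-only Transformers contain the networks with activation $\rho$ exactly, at proportional size.
The translation theorem combines this fact with a one-variable inequality.

Two limitations are shared with \cite{hlll}.
The sequence length is fixed and encoded one-hot.
Also, $\lambda$ scales with the worst-case Lipschitz bound of the ReLU network, which can be exponential in its depth.
We make no claim that the resulting bounds on $\lambda$ or $H$ are optimal.

\appendix

\section{Proof of Translation Theorem}
\label{app:proof}

\subsection{Proof of \texorpdfstring{Lemma~\ref{lem:pair}}{the Two-Head Identity}}
\label{app:lemma}

\begin{proof}
In both heads, let $W_Q$ select row $r$ of $Z$.
Let $W_K$ select the positional row $e_i^\top$ in the first head and the positional row $e_N^\top$ in the second.
Let the value matrices be $V$ and $-V$, where $V:=[A\ \ be_i^\top]$.
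These matrices have the stated norms.

With $t:=Z_{r,j}$, the $j$-th columns of the two score matrices are $te_i$ and $te_N$, and
\[
\Softmax_\lambda(te_i)-\Softmax_\lambda(te_N)
=\frac{\mathbf 1+(\ee^{\lambda t}-1)e_i}{\ee^{\lambda t}+n}-\frac{\mathbf 1+(\ee^{\lambda t}-1)e_N}{\ee^{\lambda t}+n}
=\gamma(t)(e_i-e_N).
\]
So the two outputs add up to $VZ(e_i-e_N)\,\gamma(Z_{r,:})=(Ay_i+b)\,\gamma(Z_{r,:})$.
\end{proof}

\subsection{Main Proof of \texorpdfstring{Theorem~\ref{thm:main}}{the Theorem}}
\label{app:theorem}

\begin{proof}
\textbf{Step 1: Copies and Gates.}
For $z\in\R^m$, let
\[
\state{z}:=P(z,0,\dots,0)=\begin{bmatrix}ze_1^\top\\ I_N\end{bmatrix}.
\]
Row $m+j$ of $P(y_1,\dots,y_n)$ is $e_j^\top$, and row $r\le m$ of $\state{z}$ is $z_re_1^\top$.
Since $\gamma(0)=0$, applying $\gamma$ to these rows gives $\gamma(1)e_j^\top$ and $\gamma(z_r)e_1^\top$.
By Lemma~\ref{lem:pair}, two heads therefore compute either of the following \emph{terms}:
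\begin{align*}
\text{copy:}&\quad P(y_1,\dots,y_n)\mapsto(Ay_i+b)\,e_j^\top &&(i\in[n],\ j\in[N]),\\
\text{gate:}&\quad \state{z}\mapsto(Az+b)\,\gamma(z_r)\,e_1^\top &&(r\in[m]).
\end{align*}
For a copy we divide the value matrices by $\gamma(1)$, which is at least $1/2$ because $\ee^\lambda\ge1+\lambda\ge n+2$.
Call $\|[A\ \ b]\|_F$ the \emph{size} of a term.
A sum of $M$ terms of size at most $c$ is then a $2M$-head layer with $\|W_V\|_F\le2c$ and $\|W_{KQ}\|_F=1$ in every head.

\textbf{Step 2: Exact Simulation of a Smooth Network.}
Put
\[
\rho(s):=\frac1N\,s+\frac nN\,s\,\gamma(s)=\frac{s}{1+n\ee^{-\lambda s}}.
\]
Let $z^{(k)}$ be the vectors of Definition~\ref{def:relu} on input $\vect(X)$, and let $\hat z^{(k)}$ be the same vectors with $\rho$ in place of $\relu$.
Write $a_{k,r}$ for column $r$ of $A_k$.
We build layers that act as
\[
P(X)\mapsto\state{\hat z^{(1)}}\mapsto\cdots\mapsto\state{\hat z^{(K_f)}}\mapsto\cdots\mapsto\state{\hat z^{(K_f)}}\mapsto(E_1\hat z^{(K_f)},\dots,E_n\hat z^{(K_f)},0).
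\]
Every layer except the last writes $I_N=\sum_{j=1}^Ne_je_j^\top$ in its bottom $N$ rows, using $N$ copies with $A=0$.
The data rows are written as follows.
(A term is placed in a block of rows by padding $A$ and $b$ with zero rows.)
\begin{itemize}
\item \emph{Layer $1$.}
Each entry of $\vect(X)$ belongs to a single token, so the following is a sum of copies:
\[
\hat z^{(1)}e_1^\top=b_1e_1^\top+\sum_{r}a_{1,r}\,\vect(X)_r\,e_1^\top.
\]
\item \emph{Layers $2\le k\le K_f$.}
On input $\state{z}$, use one copy for the bias, and one copy and one gate for each neuron:
\[
(A_k\rho(z)+b_k)e_1^\top=b_ke_1^\top+\sum_r\Big(\frac1N\,a_{k,r}z_r\,e_1^\top+\frac nN\,a_{k,r}z_r\,\gamma(z_r)\,e_1^\top\Big).
\]
\item \emph{Layers $K_f<k<K$.}
On input $\state{z}$, use the single copy $ze_1^\top$.
\item \emph{Layer $K$.}
On input $\state{z}$, use the $n$ copies $\sum_{j=1}^n(E_jz)e_j^\top$.
\end{itemize}
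After truncation, $g(X)=\hat z^{(K_f)}$ for every $X\in\R^{d\times n}$.

\textbf{Step 3: Resources and Error.}
All token dimensions are at most $W_f+N$.
In each layer, at most $2W_f+1$ terms carry a vector $a_{k,r}$ or $b_k$, and these have size at most $B\sqrt{W_f}$.
The other terms have size at most $\sqrt{W_f}$.
Split each of those into $p:=\lceil1/B\rceil$ equal parts, which changes nothing if $B\ge1$.
Now every term has size at most $B\sqrt{W_f}$.
Each of the first $K_f$ layers has at most $2W_f+1+Np$ terms, and each later layer has at most $(N+1)p$.
Both numbers are at most $2W_f+(n+2)p$, so Step~1 gives the stated $H$, $C_V$ and $C_{KQ}$.

For the error, note that $|\rho(s)-\relu(s)|$ equals $ns/(\ee^{\lambda s}+n)$ for $s\ge0$ and $|s|/(1+n\ee^{\lambda|s|})$ for $s<0$.
In both cases
\[
|\rho(s)-\relu(s)|\le n|s|\,\ee^{-\lambda|s|}\le n/\lambda.
\]
Let $\eta_k:=\|\hat z^{(k)}-z^{(k)}\|_{\max}$, so that $\eta_1=0$.
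The absolute row sums of $A_k$ are at most $W_fB$, and $\relu$ is $1$-Lipschitz.
Hence $\eta_k\le W_fB\,(\eta_{k-1}+n/\lambda)$, and
\[
\|g(X)-f(\vect(X))\|_{\max}=\eta_{K_f}\le\frac n\lambda\sum_{k=1}^{K_f-1}(W_fB)^k\le\frac{nK_f(1\vee W_fB)^{K_f-1}}{\lambda}\le\epsilon.\qedhere
\]
\end{proof}

\section{Proof of \texorpdfstring{Proposition~\ref{prop:sparse}}{the Sparsity Bound}}
\label{app:sparse}

\begin{proof}
Since $B\ge1$, no term is split.
Discard the terms with $[A\ \ b]=0$, and give unused heads zero matrices.
A term with $s\ge1$ nonzero coefficients uses $2s$ value entries and four key or query entries, hence at most $6s$ entries.
Each nonzero weight or bias of $f$ occurs in at most two terms.
The positional terms have $NK_f$ nonzero coefficients altogether, and the last layer has $d'n$.
The total is at most $6(2S+NK_f+d'n)$.
\end{proof}

\end{document}
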